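# Progressive hedging on random monotone stochastic complementarity problems: a rank threshold and the optimal order of the proximal parameter

Claude

*Autonomous unpublished manuscript*

**Abstract** Progressive hedging converges linearly on solvable monotone stochastic linear complementarity problems, but the general theory says neither how fast nor how its parameter $r$ should be chosen. Rockafellar and Sun found $r=\sqrt n$ effective on random problems with $n$ variables per scenario, each matrix being a Gram matrix of rank $\alpha n$ plus an antisymmetric matrix, and they left the choice of $r$ open. The question is answered here, up to constant factors, for standard normal data, large $n$, and a fixed multistage scenario tree with uniform branching. There is an explicit threshold $\alpha_c$. With probability arbitrarily close to one, for $1\le r\le n$, the number of iterations needed to halve the distance to the solution set from the worst starting point has order $n/r$ if $\alpha>\alpha_c$, and order $n/r+r$ if $0<\alpha<\alpha_c$. No $r$ outside this range improves the best order. Above the threshold, $r=n$ therefore gives a global linear rate independent of the dimension, without strong monotonicity. Below it, the square-root rule is optimal.

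## 1 Introduction

The progressive hedging algorithm [1] solves a multistage stochastic program by repeatedly solving a proximal subproblem for each scenario and averaging the answers. Rockafellar and Sun [2] extended it to the monotone stochastic variational inequalities of [3] and proved linear convergence, at an unspecified rate, for linear complementarity problems. Performance depends heavily on the proximal parameter $r$. In their tests on random problems with $n=1000$ variables per scenario, replacing $r=1$ by $r=\sqrt n$ reduced the average number of iterations from 877 to 23. They offered this rule as a heuristic and called for further research on the choice of $r$.

Empirical rules for $r$ have a long history, cf. [4, 5], and variable-metric versions of the algorithm continue to be developed [6]. Quantitative theory comes mainly from viewing the algorithm as Douglas–Rachford splitting, for which rates and optimal parameters are known under strong monotonicity [7, 8]. The scenario matrices in [2] are not strongly monotone, since their symmetric parts vanish on a quarter of the space. Polyhedral error bounds [9] still apply, but their constants give no indication of the effect of dimension.

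Probabilistic analyses are available for neighboring methods. Polynomial bounds have been proved for a restarted primal-dual method on random linear programs [10] and for gradient methods on perturbed matrix games [11]. Dimension-free rates are known for projected gradient methods in signal recovery [12], and dual decomposition of random two-stage integer programs is studied in [13]. We know of no such analysis of progressive hedging. Our aim is to give one with matching upper and lower bounds in both $n$ and $r$.

Let $\Xi$ be a set of $S\ge2$ scenarios with probabilities $p(\xi)>0$. The information at stage $k=1,\dots,N$ partitions $\Xi$ into *nodes*. Each partition refines the preceding one, and the first has the single node $\Xi$. Let $\mathcal L$ be the space of mappings
$$x:\xi\mapsto(x_1(\xi),\dots,x_N(\xi))\in\mathbb R^{n_1}\times\dots\times\mathbb R^{n_N}=\mathbb R^n,$$
with inner product $\langle x,y\rangle=\sum_\xi p(\xi)\,x(\xi)\cdot y(\xi)$ and norm $\|\cdot\|$. Euclidean norms are written $|\cdot|$. The nonanticipativity subspace $\mathcal N$ consists of the $x$ for which each $x_k$ is constant on the nodes of stage $k$, and $\mathcal M=\mathcal N^\perp$. The projection $P_{\mathcal N}$ takes conditional expectations.

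Given positive semidefinite matrices $M(\xi)$, not necessarily symmetric, and vectors $b(\xi)$, the problem is to
$$\text{find } x\in\mathcal N,\ w\in\mathcal M\ \text{ such that }\ 0\le x\perp Mx+b+w\ge0, \tag{1.1}$$
where $M$ acts scenario by scenario. Progressive hedging passes from $z=(x,w)\in\mathcal N\times\mathcal M$ to $z^+=(x^+,w^+)$ by determining the unique $\hat x\in\mathcal L$ with
$$0\le\hat x\perp\hat u:=M\hat x+b+w+r(\hat x-x)\ge0,\quad\text{and then}\quad x^+=P_{\mathcal N}\hat x,\quad w^+=w+rP_{\mathcal M}\hat x. \tag{1.2}$$
By [2, Theorem 1], this is a resolvent iteration, nonexpansive in the norm
$$\|(x,w)\|_r^2=\|x\|^2+r^{-2}\|w\|^2.$$
Write $d_r(z)$ for the distance in this norm from $z$ to the solution set of (1.1). The *halving time* $H(r)$ is the least $\nu$ such that the iterates satisfy
$$d_r(z^\nu)\le\tfrac12d_r(z^0)\quad\text{for every } z^0\in\mathcal N\times\mathcal M. \tag{1.3}$$
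Thus $kH(r)$ iterations reduce the error by the factor $2^{-k}$ from any starting point.

Following [2, Sect. 4], we generate the matrices as
$$M(\xi)=\sum_{i=1}^s a_i(\xi)v_i(\xi)v_i(\xi)^T+A(\xi)=G(\xi)^TG(\xi)+A(\xi),\qquad s=\lceil\alpha n\rceil, \tag{1.4}$$
where $0<\alpha\le1$, $A(\xi)$ is antisymmetric, and $G(\xi)$ has rows $\sqrt{a_i(\xi)}\,v_i(\xi)^T$. Distributions are not specified in [2], and we choose them as follows.

- The entries of the vectors $v_i(\xi)$ and $b(\xi)$ are copies of a symmetric sub-Gaussian variable $\zeta$ with variance 1 and bounded density.
- The entries of $A(\xi)$ above the diagonal are copies of $\kappa\zeta/\sqrt n$, where $\sqrt n\le\kappa\le n$. All the copies are independent.
- The weights $a_i(\xi)$ are arbitrary given numbers in a fixed compact subinterval of $(0,\infty)$.
- The stage dimensions satisfy $|n_k-\beta_kn|\le1$ for fixed $\beta_k>0$ adding to 1.

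The symmetric part of $M$ then has norm of order $n$, and the antisymmetric part has norm of order $\kappa$. The basic case, in which all entries have variance 1, is $\kappa=\sqrt n$.

The tree and its probabilities are fixed, and $n$ is always taken sufficiently large. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that may depend on the fixed quantities and on a prescribed failure probability, but not on $n$, $\kappa$ or $r$.

Call the tree *uniform* if all nodes of stage $k$ contain the same number $S_k$ of scenarios. The probabilities need not be equal, so this covers all the two-stage trees in [2]. For such a tree set
$$\alpha_c=\frac12\sum_{k=1}^N\frac{\beta_k}{S_k}=\lim_{n\to\infty}\frac{\dim\mathcal N}{2\dim\mathcal L}<\frac12. \tag{1.5}$$
For a uniform tree and normal $\zeta$, Theorems 2–4 show that, with probability arbitrarily close to 1,
$$H(r)\asymp\begin{cases}\dfrac nr+\dfrac rn&\text{if }\alpha>\alpha_c,\\[2mm] \dfrac nr+\dfrac{rn}{\kappa^2}&\text{if }\alpha<\alpha_c,\end{cases}\qquad\text{simultaneously for all } r\in[\kappa^2/n,\,n]. \tag{1.6}$$
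The lower bounds hold for every $r>0$.

Above the threshold, $r$ should therefore have the size of the symmetric part of $M$, and the halving time is then bounded. This is so even for $\alpha_c<\alpha<2\alpha_c$, when strong monotonicity fails on $\mathcal N$ as well as on $\mathcal L$. Below the threshold, $r$ should have the size of the antisymmetric part, and the best halving time has order $n/\kappa$. In the basic case that is the rule $r=\sqrt n$.

Several older ideas enter the proofs. That an antisymmetric term can compensate for a degenerate symmetric one is the principle of hypocoercivity [14]. We combine it with componentwise products of the kind used in error bounds for P-matrices [15]. The support of the solution is handled by sign invariance, as in average-case analyses of pivoting methods [16, 17]. The factor $\frac12$ in (1.5) is that of Wendel's theorem and of random projections of orthants [18, 19]. A sorting argument is borrowed from compressed sensing [20].

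## 2 Progressive hedging without strong monotonicity

Nothing in this section is random. Any monotone $M$ can be written scenario by scenario as $G^TG+A$ with $A$ antisymmetric. We regard $G$ as a mapping from $\mathcal L$ into the space $\mathcal Y$ of $\mathbb R^s$-valued functions on $\Xi$, again with the expectational inner product.

A *coordinate* $j$ is a node, of stage $k$ say, together with one of the $n_k$ components of that stage. Let $I$ be the set of coordinates. We write $x_j(\xi)$ for the corresponding entry of $x$ when $\xi$ lies in the node of $j$, and just $x_j$ when $x\in\mathcal N$.

For $B\subset I$, let $\mathcal L_B$ consist of the elements vanishing in all coordinates outside $B$, and let $\Pi_B$ be the projection onto it. This projection commutes with $P_{\mathcal N}$, so $P_B=\Pi_BP_{\mathcal N}$ is the projection onto $\mathcal N_B=\mathcal N\cap\mathcal L_B$.

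Applying $P_{\mathcal N}$ to (1.1) gives the reduced problem
$$x\in\mathcal N,\qquad0\le x\perp P_{\mathcal N}(Mx+b)\ge0. \tag{2.1}$$
Suppose it has a unique solution $\bar x$, with slack $\bar u=P_{\mathcal N}(M\bar x+b)$. Since $\langle\bar x,M\bar x+b+w\rangle=0$ for all $w\in\mathcal M$, the solution set of (1.1) is
$$\{\bar x\}\times W,\qquad W=\{w\in\mathcal M\mid M\bar x+b+w\ge0\}. \tag{2.2}$$
The set $W$ contains $\bar w=-P_{\mathcal M}(M\bar x+b)$ and is usually not a singleton.

Take a solution $z^*=(\bar x,w^*)$ and let $u^*=M\bar x+b+w^*$. For the step (1.2), put
$$h=\hat x-\bar x,\qquad e=\hat x-x,\qquad g=\hat u-u^*=Mh+(w-w^*)+re. \tag{2.3}$$
By complementarity, every product $h_j(\xi)g_j(\xi)$ is nonpositive. Their expected absolute sum is
$$\Lambda=-\langle h,g\rangle=\langle\hat x,u^*\rangle+\langle\bar x,\hat u\rangle.$$
We have $z^+-z=(P_{\mathcal N}e,rP_{\mathcal M}e)$ and $P_{\mathcal M}h=P_{\mathcal M}e$. Hence $\|z^+-z\|_r=\|e\|$, and
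$$\langle z^+-z,z^+-z^*\rangle_r=\langle h,\,e+r^{-1}(w-w^*)\rangle=r^{-1}\langle h,g-Mh\rangle.$$
This yields the identity
$$\|z-z^*\|_r^2-\|z^+-z^*\|_r^2=\Gamma:=\|e\|^2+\frac2r\big(\|Gh\|^2+\Lambda\big). \tag{2.4}$$
The usual convergence proof keeps only the first term of $\Gamma$. We will need all three.

**Theorem 1** (global linear rates) *Let $0<\kappa\le\sigma$, $\|G\|^2\le L\sigma$, $\|A\|\le L\kappa$ and $\kappa^2/\sigma\le r\le\sigma$. Suppose that one of the following holds for some $\theta>0$.*

*(a) For all $B\subset I$ and $y\in\mathcal N_B$,*
$$\sigma^{-1}\|Gy\|^2+\kappa^{-2}\|P_BAy\|^2\ge\theta\|y\|^2. \tag{2.5}$$

*(b) Problem (2.1) has a solution $\bar x$, with slack $\bar u$, such that for all $y\in\mathcal N$ with $y\ge0$,*
$$\|G(y-\bar x)\|^2+\langle\bar u,y\rangle\ge\theta\sigma\|y-\bar x\|^2. \tag{2.6}$$

*Put $\mu=\kappa^2/\sigma$ in case (a) and $\mu=\sigma$ in case (b). Then (2.1) has a unique solution, and*
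$$d_r(z^+)^2\le\Big(1-\frac c{\sigma/r+r/\mu}\Big)d_r(z)^2\quad\text{for all } z\in\mathcal N\times\mathcal M,$$
*where $c>0$ depends only on $L$, $\theta$ and $\min_\xi p(\xi)$. In particular, $H(r)\lesssim\sigma/r+r/\mu$.*

*Proof* In case (a), if $y\in\mathcal N_B$ and $P_BMy=0$, then $\|Gy\|^2=\langle y,My\rangle=0$. Hence $P_BAy=0$, and so $y=0$. The principal minors of the matrix of (2.1), which are nonnegative by monotonicity, are therefore positive. It follows that (2.1) is uniquely solvable for every $b$ [21, Theorem 3.3.7]. In case (b), any solution $y$ with slack $u'$ satisfies
$$\|G(y-\bar x)\|^2+\langle\bar u,y\rangle=-\langle u',\bar x\rangle\le0,$$
so $y=\bar x$.

Let $w^*$ be the point of $W$ nearest to $w$. By (2.4), it suffices to show that $d_r(z)^2\lesssim(\sigma/r+r/\mu)\Gamma$. The restriction on $r$ gives $r^2+\kappa^2\le2\sigma r$, and thus
$$\sigma\big(\|Gh\|^2+\Lambda\big)+(r^2+\kappa^2)\|e\|^2\lesssim\sigma r\Gamma. \tag{2.7}$$

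We first estimate $w-w^*$. The element $u=M\bar x+b+w=\hat u-Mh-re$ has $P_{\mathcal N}u=\bar u\ge0$, and its negative part has norm at most $\|Mh+re\|$. In each coordinate $j$, replace $u_j(\cdot)$ by its positive part, multiplied by a number in $[0,1]$ that restores the conditional mean $\bar u_j$. The conditional $L^1$ norm of this change is twice that of the negative part. The result is the slack of an element of $W$. Comparing $L^1$ and $L^2$ norms on each node, we obtain
$$\|w-w^*\|^2\lesssim\|Mh+re\|^2\lesssim\sigma r\Gamma+\kappa^2\|h\|^2.$$
Since $x-\bar x=h-e$ and $r\le\sigma$, it follows that
$$d_r(z)^2\lesssim(\sigma/r)\Gamma+(1+\kappa^2/r^2)\|h\|^2. \tag{2.8}$$

In case (a), choose
$$B=\{j\mid |g_j(\xi)|\le\kappa|h_j(\xi)|\text{ for all }\xi\text{ in the node of } j\}.$$
Then $\|\Pi_Bg\|^2\le\kappa\Lambda$. For each $j\notin B$ there is a scenario with $\kappa h_j(\xi)^2\le|h_j(\xi)g_j(\xi)|$, and $(P_{\mathcal N}h)_j=h_j(\xi)-(P_{\mathcal M}e)_j(\xi)$. Therefore $y=P_Bh$ satisfies
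$$\|h-y\|^2\lesssim\|e\|^2+\Lambda/\kappa.$$
Applying $P_B$ to the formula for $g$ in (2.3) removes the multiplier:
$$P_BAy=P_B\big(g-G^TGh-re-A(h-y)\big).$$
Insert this in (2.5), along with $\|Gy\|^2\lesssim\|Gh\|^2+\sigma\|h-y\|^2$. Using $\kappa\le\sigma$ and (2.7), we find
$$\kappa^2\|h\|^2\lesssim\sigma\|Gh\|^2+\kappa\Lambda+(r^2+\kappa^2)\|e\|^2\lesssim\sigma r\Gamma.$$
Now (2.8) gives $d_r(z)^2\lesssim(\sigma/r+\sigma r/\kappa^2)\Gamma$.

In case (b), define $y\in\mathcal N$ by letting $y_j$ be the minimum of $\hat x_j(\xi)$ over the node of $j$. Then
$$0\le y\le\hat x,\qquad\|y-\hat x\|\lesssim\|P_{\mathcal M}\hat x\|\le\|e\|,\qquad\langle\bar u,y\rangle=\langle u^*,y\rangle\le\Lambda.$$
From (2.6) we get $\|h\|^2\lesssim\|e\|^2+(\|Gh\|^2+\Lambda)/\sigma\lesssim\Gamma$. Since $1+\kappa^2/r^2\le2\sigma/r$, the conclusion follows from (2.8). □

## 3 Application to random complementarity problems

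We return to the random model, where Theorem 1 will be used with $\sigma=n$. Standard sub-Gaussian estimates [22, Chaps. 3–4] give, outside an event of probability $e^{-cn}$,
$$\|G\|^2\lesssim n,\qquad\|A\|\lesssim\kappa,\qquad\|b\|^2\lesssim n. \tag{3.1}$$
That exceptional event is included in all failure probabilities below.

Condition (2.5) involves exponentially many matrices, so we need a singular value estimate with a very small failure probability. We use the following theorem of Rudelson and Vershynin [23, Theorem 1.1]. If a random vector has independent entries with densities at most $D$, then its orthogonal projection onto any $k$-dimensional subspace has density at most $(CD)^k$, where $C$ is an absolute constant.

**Lemma 1** (matrices with tall diagonal blocks) *Let $X=X_0+\operatorname{diag}(X_1,\dots,X_q)$, with $X_0,\dots,X_q$ independent, and let $\gamma>0$. For each $i\ge1$, suppose that $X_i$ has $m_i\le n$ columns and that its entries are linear forms in independent copies of $\zeta$. Suppose also that, for every unit vector $y$, the covariance matrix of $X_iy$ has at least $m_i+\gamma n$ eigenvalues of size at least $\gamma/n$. Then for all $L,K>0$ there is $c>0$, depending only on $q,\gamma,L,K$ and the law of $\zeta$, such that*
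$$\mathbb P\Big\{\|X\|\le L,\ \min_{|y|=1}|Xy|<c\Big\}\le e^{-Kn}.$$

*Proof* Blocks without columns can be discarded. We use induction on $q$, working on the event $\|X\|\le L$.

If $q>1$, then except with probability $qe^{-(K+1)n}$, each matrix obtained by deleting the $i$th block row and block column has least singular value at least some $c'>0$. Put $\rho=\min\{1/2,c'/(4L)\}$. A unit vector $y$ having a block with $|y_i|<\rho$ then satisfies
$$|Xy|\ge c'(1-\rho)-L\rho\ge c'/4.$$
If $q=1$, put $\rho=1$; there are then no such vectors.

The remaining unit vectors contain an $\eta$-net of size at most $(3/\eta)^m$, where $m=\sum_im_i$. If $|Xy|<\eta$ for one of them, then $|Xy|\le(1+L)\eta$ at a point of the net.

Fix such a point and condition on $X_0$, which makes the blocks of $Xy$ independent. Project the $i$th block onto the $k=\lceil m_i+\gamma n\rceil$ leading eigenvectors of its covariance. By the quoted theorem, the projection has density at most $(C\sqrt n/\rho)^k$. A ball of radius $t$ in $\mathbb R^k$ has volume at most $(Ct/\sqrt k)^k$. So, for small $\eta$, the block has norm at most $(1+L)\eta$ with probability at most $(C'\eta/\rho)^{m_i+\gamma n}$, where $C'\ge1$. The union bound over the net is at most
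$$(3C'/\rho)^{qn}(C'\eta/\rho)^{q\gamma n}.$$
For a small enough constant $\eta$, this is below $e^{-(K+1)n}$. □

To apply the lemma to a set $B\subset I$, we share out the coordinates of $B$ at each node, as evenly as possible, among the scenarios of that node. This partitions $B$ into sets $B^\xi$ with $|B^\xi|\le n$.

**Theorem 2** (a guarantee for every positive rank ratio) *For any fixed tree and any $\alpha\in(0,1]$, with probability at least $1-e^{-cn}$, problem (1.1) is solvable for every $b\in\mathcal L$ and*
$$H(r)\lesssim\frac nr+\frac{rn}{\kappa^2}\qquad\text{for all } b\in\mathcal L\text{ and all } r\in[\kappa^2/n,\,n].$$
*The same holds if deterministic positive semidefinite matrices, with symmetric parts of norm $O(n)$ and antisymmetric parts of norm $O(\kappa)$, are added to the $M(\xi)$.*

*Proof* Fix $B$, and let $X$ be the matrix of
$$y\mapsto\big(\kappa^{-1}P_BAy,\ n^{-1/2}Gy\big),\qquad y\in\mathcal N_B.$$
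Assign to scenario $\xi$ the columns $B^\xi$, the rows $B^\xi$ of the first component, and the $s$ rows coming from $G(\xi)$. Let $X_\xi$ collect the contributions of the entries of $A(\xi)$ with both indices in $B^\xi$, and of the columns $B^\xi$ of $G(\xi)$. These variables occur only in that diagonal block. All other contributions form $X_0$.

An antisymmetric matrix with independent centered entries of variance 1 above the diagonal sends a unit vector $y$ to a vector whose covariance is the projection onto $y^\perp$. The conditional probabilities in $P_B$ and the weights $a_i(\xi)$ are bounded away from zero. Hence the covariance of $X_\xi y$ has $|B^\xi|-1+s$ eigenvalues $\gtrsim1/n$, and Lemma 1 applies.

Taking $K>S\log2$ allows a union bound over all $B$. The Euclidean and expectational norms are equivalent uniformly in $n$, so (2.5) holds with a constant $\theta$, and Theorem 1(a) gives the result.

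A deterministic antisymmetric term can be absorbed in $X_0$. A deterministic symmetric positive semidefinite term only increases the first term of (2.5). □

From now on the tree is uniform and $\alpha\ne\alpha_c$. Call $B$ *$\delta$-balanced* if, at every node of every stage $k$, it contains $n_k/2$ coordinates up to an error of $\delta n$. For such a set:

- $|B^\xi|/n$ is within $N\delta+o(1)$ of $\alpha_c$;
- the number $m(\xi)$ of all coordinates in $B$ whose node contains $\xi$ is within $N\delta n$ of $n/2$.

We fix $\delta$ with $N\delta$ small compared with $|\alpha-\alpha_c|$, $\frac12-\alpha_c$ and $\beta_1$, and then simply say *balanced*. With probability at least $1-e^{-cn}$, all balanced sets satisfy
$$\|Gy\|\gtrsim\sqrt n\,\|y\|\quad\text{for } y\in\mathcal N_B,\qquad\text{if }\alpha>\alpha_c, \tag{3.2}$$
$$\|P_BG^Ty\|\gtrsim\sqrt n\,\|y\|\quad\text{for } y\in\mathcal Y,\qquad\text{if }\alpha<\alpha_c. \tag{3.3}$$
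Indeed, the columns $B^\xi$ of $G(\xi)/\sqrt n$ form an $s\times|B^\xi|$ matrix with independent entries. In the first case it has more rows than columns by a positive multiple of $n$, and in the second case its transpose does. Lemma 1 with these diagonal blocks, followed by a union bound, gives both assertions.

The set that matters most is the support $\bar B$ of $\bar x$, which depends on the data. Sign invariance lets us treat it as independent. A choice of one sign for each $j\in I$ defines a diagonal isometry $D$ of $\mathcal L$ that commutes with $P_{\mathcal N}$ and every $\Pi_B$. The transformation
$$(G,A,b)\mapsto(GD,\,DAD,\,Db) \tag{3.4}$$
preserves the law of the data.

Let $\Omega$ be the event that $P_BM$ is nonsingular on $\mathcal N_B$ for every $B$. It is invariant under (3.4), and it has probability at least $1-e^{-cn}$ because (2.5) implies it. On $\Omega$, problem (2.1) has a unique solution, and each $B$ determines a pair
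$$x^B\in\mathcal N_B,\qquad u^B=P_{\mathcal N}(Mx^B+b)\in\mathcal N_{I\setminus B}.$$

**Lemma 2** (distribution of the support) *Almost surely on $\Omega$, one has $\bar x+\bar u>0$. If events $E_B\subset\Omega$ are invariant under (3.4), then*
$$\mathbb P(E_{\bar B})=2^{-|I|}\sum_{B\subset I}\mathbb P(E_B).$$

*Proof* Given $M$, the vector $x^B+u^B$ is an invertible linear image of $P_{\mathcal N}b$, which has a density. Almost surely it therefore has no zero coordinate, and $\bar B=B$ exactly when it is positive. Under (3.4) it is multiplied by $D$. The $2^{|I|}$ events $E_B\cap\{D(x^B+u^B)>0\}$ thus have equal probabilities and partition $E_B$ up to a null set. Hence $\mathbb P(E_B\cap\{\bar B=B\})=2^{-|I|}\mathbb P(E_B)$, and we sum over $B$. □

In particular, $\bar B$ is $(\delta/3)$-balanced with probability tending to 1. Moreover, a sign-invariant property that holds with probability at least $1-\varepsilon$ for each fixed balanced $B$ holds for $\bar B$ with probability at least $1-\varepsilon-o(1)$.

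**Theorem 3** (a dimension-free rate above the threshold) *If the tree is uniform and $\alpha>\alpha_c$, then with probability tending to 1,*
$$H(r)\lesssim n/r\qquad\text{for all } r\in[\kappa^2/n,\,n].$$
*For $r=n$, every iteration from every point reduces $d_r$ by a factor less than 1 that does not depend on $n$.*

*Proof* For any constant $c_0>0$, the case $\kappa\ge c_0n$ follows from Theorem 1(a), whose hypothesis was verified in the proof of Theorem 2. We verify (2.6) when $\kappa\le c_0n$ and $c_0$ is small.

Fix $B$ and condition on $M$ and $P_Bb$. The numbers $u^B_j$, $j\notin B$, are then independent and have bounded densities. For a small constant $\tau>0$, at most $\delta n/3$ of them satisfy $|u_j^B|<\tau$, with probability tending to 1 uniformly in $B$. This property is sign-invariant. By Lemma 2 we may therefore assume that
$$J=\bar B\cup\{j\mid\bar u_j<\tau\}$$
is $(2\delta/3)$-balanced.

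Let $y\in\mathcal N$ with $y\ge0$, and put $h=y-\bar x$ and $\lambda=\langle\bar u,y\rangle$. Outside $J$ we have $h_j=y_j\ge0$, and these numbers have sum $\lesssim\lambda$. Enlarge $J$ by the coordinates of the $\lfloor\delta n/3\rfloor$ largest of them, obtaining a balanced set $B$. Each remaining number is $\lesssim\lambda/n$, so $\|h-P_Bh\|^2\lesssim\lambda^2/n$. Applying (3.2) to $P_Bh$ gives
$$n\|h\|^2\lesssim\|Gh\|^2+\lambda^2. \tag{3.5}$$

It remains to replace $\lambda^2$ by $\lambda$, even when $y$ is far from $\bar x$. Complementarity gives $\|G\bar x\|^2=-\langle b,\bar x\rangle$, so (3.1) and (3.2) imply $\|\bar x\|\lesssim n^{-1/2}$. By symmetry of the law of $b$, we may assume the same bound for the solution $\tilde x$ of (2.1) with $-b$ in place of $b$. Its slack $\tilde u$ is nonnegative, and $b$ cancels in $\bar u+\tilde u$. Hence
$$\lambda\le\langle\bar u+\tilde u,y\rangle=\langle M(\bar x+\tilde x),\bar x+h\rangle\lesssim1+\|Gh\|+\kappa n^{-1/2}\|h\|.$$
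Multiplying by $\lambda$ and using Young's inequality, we get
$$\lambda^2\lesssim\lambda+\|Gh\|^2+c_0^2\,n\|h\|^2.$$
The constants here do not depend on $c_0$. For small $c_0$, substitution in (3.5) yields $n\|h\|^2\lesssim\|Gh\|^2+\lambda$, which is (2.6). Theorem 1(b) completes the proof. □

## 4 Matching lower bounds

Lower bounds will come from a region where the iteration is linear. Let $B=\bar B$, and take the solution $(\bar x,\bar w)$, whose slack is $\bar u$. For $h\in\mathcal L_B$ we always write
$$v=\Pi_BMh.$$
Consider the point
$$x=\bar x+P_{\mathcal N}(h+v/r),\qquad w=\bar w-rP_{\mathcal M}(h+v/r). \tag{4.1}$$
The mapping $h\mapsto h+v/r$ is invertible on $\mathcal L_B$. So (4.1) describes every deviation from $(\bar x,\bar w)$ in $\mathcal N_B\times(\mathcal M\cap\mathcal L_B)$.

For small $h$, strict complementarity shows that (1.2) is solved by $\hat x=\bar x+h$ and $\hat u=\bar u+Mh-v$. The next deviation lies in the same subspace and is no larger, so this description persists for all iterations. All elements of $W$ agree with $\bar w$ on $B$, and thus $(\bar x,\bar w)$ remains the nearest solution. Along such a trajectory $\Lambda=0$, and
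$$d_r^2=\|h+v/r\|^2\ge\|h\|^2+\frac{\|v\|^2}{r^2},\qquad\|e\|^2=\|P_{\mathcal M}h\|^2+\frac{\|P_{\mathcal N}v\|^2}{r^2}. \tag{4.2}$$
Any nonzero $h\in\mathcal L_B$ can be used as a start after rescaling. By nonexpansiveness, the step lengths $\|e^\nu\|$ do not increase. Consequently
$$H(r)\ge\frac{d_r(z^0)}{2\|e^0\|}. \tag{4.3}$$

Below the threshold we need three facts about the relation between $h$ and $v$.

**Lemma 3** (slow directions) *Let the tree be uniform, $\zeta$ normal, $\alpha<\alpha_c$ and $\varepsilon>0$. For each fixed balanced $B$, the following hold with probability at least $1-\varepsilon$, with constants independent of $B$.*

*(i) Every $h\in\mathcal L_B$ satisfies $\|h\|\lesssim\|P_{\mathcal M}h\|+\|v\|/\kappa$.*

*(ii) Some nonzero $h\in\mathcal L_B$ satisfies $P_{\mathcal N}v=0$ and $\|h\|\lesssim\|v\|/\kappa$.*

*(iii) Some nonzero $h\in\mathcal N_B$ satisfies $\|P_{\mathcal N}v\|\lesssim(\kappa^2/n)\|h\|$.*

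*Proof* Identify $\mathcal L_B$ with $\prod_\xi\mathbb R^{m(\xi)}$. Let $K(\xi)$ be the kernel of $G(\xi)$ in $\mathbb R^{m(\xi)}$. Its dimension is $m(\xi)-s\gtrsim n$. Choose $\ell=\lceil\gamma n\rceil$, with $\gamma>0$ so small that $\ell<\dim K(\xi)$ and that $B$ has at least $3\ell$ first-stage coordinates.

Given $G$, the compression of $A(\xi)$ to $K(\xi)$ is again an antisymmetric normal matrix with entries of variance $\kappa^2/n$. Delete $\ell$ of its columns, divide by $\kappa$, and apply Lemma 1 with one block. With probability tending to 1, the compression has at most $\ell$ singular values below $c\kappa$, for a constant $c>0$. Let $E(\xi)\subset K(\xi)$ be the span of the right singular vectors with singular values below $c\kappa$. Put $K=\prod_\xi K(\xi)$ and $E=\prod_\xi E(\xi)$.

By (3.3), $\|h-P_Kh\|\lesssim\|Gh\|/\sqrt n$ for $h\in\mathcal L_B$. Also $P_KAh=P_Kv$ and $\|Gh\|^2=\langle h,v\rangle$. Since $\kappa\le n$, we obtain
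$$\operatorname{dist}(h,E)\lesssim\|h-P_Kh\|+\frac{\|P_KAP_Kh\|}\kappa\lesssim\frac{\|v\|}\kappa+\Big(\frac{\|h\|\,\|v\|}\kappa\Big)^{1/2}. \tag{4.4}$$

The subspaces $E(\xi)$ are independent. By orthogonal invariance of the normal law, each is uniformly distributed given its dimension. We may therefore realize $E(\xi)$ as the span of the initial columns of a standard normal matrix, these matrices being independent. Let $Z(\xi)$ consist of the first $\ell$ columns, so that its range contains $E(\xi)$ whenever $\dim E(\xi)\le\ell$.

For $\xi\ne\xi'$, the first-stage rows of $Z(\xi)$ and $-Z(\xi')$, placed side by side, form a standard normal matrix with $2\ell$ columns and at least $3\ell$ rows. With probability tending to 1, its least singular value is $\gtrsim\sqrt n$, while $\|Z(\xi)\|\lesssim\sqrt n$. For $h\in E$, the difference between the first-stage parts of $h(\xi)$ and $h(\xi')$ thus has norm $\gtrsim|h(\xi)|+|h(\xi')|$. Hence $\|h\|\lesssim\|P_{\mathcal M}h\|$ on $E$, and so
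$$\|h\|\lesssim\|P_{\mathcal M}h\|+\operatorname{dist}(h,E)\quad\text{on }\mathcal L_B.$$
Together with (4.4) and Young's inequality, this proves (i).

Next,
$$\dim\mathcal L_B-\dim\mathcal N_B\ge3\ell(S-1)>S\ell\ge\dim E.$$
Some nonzero $h\in\mathcal L_B$ is therefore orthogonal to $E$ and has $P_{\mathcal N}v=0$. For this $h$, (4.4) gives (ii).

For (iii), consider the antisymmetric operator on $\mathcal N_B\times\mathcal Y$ defined by
$$T(h,y)=\big(\kappa^{-1}P_BAh+n^{-1/2}P_BG^Ty,\ -n^{-1/2}Gh\big).$$
It depends linearly on the vector $\omega$ of underlying standard normal variables, with Lipschitz constant $\lesssim n^{-1/2}$ in operator norm. If its order is odd, it is singular.

If its order is even, let $f(\omega)$ be its Pfaffian in a fixed orthonormal basis. Negating one row of one $G(\xi)$ conjugates $T$ by a reflection and so changes the sign of $f$. Both $\{f\ge0\}$ and $\{f\le0\}$ therefore have probability at least $\frac12$. By Gaussian isoperimetry [22, Chap. 5], $\omega$ lies within distance $t$ of both sets with probability at least $1-2e^{-t^2/2}$. By continuity it then lies within distance $t$ of a zero of $f$, where $T$ is singular. Fix $t$ so that $2e^{-t^2/2}\le\varepsilon/2$.

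In either case we obtain a unit pair $(h_0,y)$ with
$$\|T(h_0,y)\|\lesssim n^{-1/2}\le\kappa/n.$$
By (3.3), $\|y\|\lesssim\|h_0\|+n^{-1/2}$, and thus $\|h_0\|\gtrsim1$. Again by (3.3), there is $h_1\in\mathcal N_B$ with
$$Gh_1=\kappa n^{-1/2}y-Gh_0,\qquad\|h_1\|\lesssim\kappa/n.$$
For $h=h_0+h_1$ we then have
$$P_BMh=\kappa\big(\kappa^{-1}P_BAh_0+n^{-1/2}P_BG^Ty\big)+P_BAh_1,$$
which has norm $\lesssim\kappa^2/n$. If $\kappa/n$ is below a suitable constant, then $\|h\|\gtrsim1$ and (iii) follows. Otherwise $\|M\|\lesssim n\lesssim\kappa^2/n$, and any nonzero $h\in\mathcal N_B$ will do. □

**Theorem 4** (optimality of the rates) *Let the tree be uniform.*

*(a) If $\alpha>\alpha_c$, then with probability tending to 1,*
$$H(r)\gtrsim\frac nr+\frac rn\quad\text{for all } r>0.$$

*(b) If $0<\alpha<\alpha_c$ and $\zeta$ is normal, then for each $\varepsilon>0$, with probability at least $1-\varepsilon$ and a constant depending on $\varepsilon$,*
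$$H(r)\gtrsim\frac nr+\frac{rn}{\kappa^2}\quad\text{for all } r>0.$$

*Proof* Take $B=\bar B$, which we may assume is balanced.

(a) Start from any nonzero $h\in\mathcal N_B$. Then (4.2) gives $\|e^0\|\lesssim(n/r)\,d_r(z^0)$, so $H(r)\gtrsim r/n$ by (4.3).

For the other term, let $\alpha'$ be the midpoint of $\alpha_c$ and $\min\{\alpha,\frac12\}$, and let $s'=\lceil\alpha'n\rceil$. Restrict the first $s'$ rows of $G(\xi)$ to the $m(\xi)$ coordinates in $B$, and let $V(\xi)$ be their span. Apply Lemma 1 to the transpose of this submatrix, with a union bound over balanced sets. It shows that $\dim V(\xi)=s'$ and that $\|Gh\|^2\gtrsim n\|h\|^2$ on $V=\prod_\xi V(\xi)$.

Since $\dim V=Ss'>\dim\mathcal N_B$, some nonzero $h\in V$ has $P_{\mathcal N}v=0$. Moreover $\|v\|\ge\|Gh\|^2/\|h\|\gtrsim n\|h\|$. By (4.2), this start has $\|e^0\|\le\|h\|\lesssim(r/n)\,d_r(z^0)$. Thus $H(r)\gtrsim n/r$.

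(b) The assertions of Lemma 3 are sign-invariant, so Lemma 2 transfers them to $\bar B$. Starting from the vector in (iii), we get $H(r)\gtrsim rn/\kappa^2$ from (4.2) and (4.3).

To obtain the term $n/r$, we bound the decrease in (2.4) along a whole trajectory. For every $h\in\mathcal L_B$, estimate (3.3) and assertion (i) give
$$n\|Gh\|^2\lesssim\|\Pi_BG^TGh\|^2\lesssim\|v\|^2+\kappa^2\|h\|^2\lesssim\|v\|^2+\kappa^2\|P_{\mathcal M}h\|^2.$$
Write $d_\nu=d_r(z^\nu)$. At every iteration, (4.2) shows that $\|v\|\le rd_0$ and $\|P_{\mathcal M}h\|\le\|e^\nu\|\le\|e^0\|$. Hence
$$d_\nu^2-d_{\nu+1}^2\lesssim\frac rn\,d_0^2+\Big(1+\frac{\kappa^2}{nr}\Big)\|e^0\|^2. \tag{4.5}$$

If $r\ge\kappa^2/n$, start from the vector in (iii). By (i), $d_0\ge\|v\|/r\gtrsim\kappa\|h\|/r$, and so
$$\|e^0\|^2\lesssim(\kappa/n)^2d_0^2\le(r/n)\,d_0^2.$$
If $r<\kappa^2/n$, start from the vector in (ii). Then
$$\|e^0\|^2\le\|h\|^2\lesssim(r/\kappa)^2d_0^2.$$
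In both cases the right side of (4.5) is $\lesssim(r/n)d_0^2$. Reducing $d_0^2$ by three quarters therefore takes $\gtrsim n/r$ iterations. □

Together with Theorems 2 and 3, this establishes (1.6).

## 5 Comparison with the numerical experiments

The tests in [2] have two stages, $n_1=n_2$, $S\ge5$ and $\alpha=\frac34$. The threshold is then $\alpha_c=\frac14+\frac1{4S}\le0.3$, so they lie well above it. In the basic case $\kappa=\sqrt n$, formula (1.6) gives these orders for the halving time:

| | $r=1$ | $r=\sqrt n$ | $r=n$ |
|---|---|---|---|
| $\alpha>\alpha_c$ | $n$ | $\sqrt n$ | $1$ |
| $\alpha<\alpha_c$ | $n$ | $\sqrt n$ | $n$ |

The square-root rule is thus the best choice when it is not known on which side of the threshold a problem lies. For the rank used in [2], it loses a factor of order $\sqrt n$. For that rank the loss occurs already from the origin, not only from the worst starting point.

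**Theorem 5** (starting from the origin) *Let the tree be uniform, $\zeta$ normal and $\alpha>\frac12$. With probability tending to 1, for all $r>0$, progressive hedging started at $(0,0)$ needs $\gtrsim n/r+r/n$ iterations to halve $d_r$.*

*Proof* For an $s\times n$ standard normal matrix $V$, Gordon's theorem [24] gives
$$\min\{|Vy|\mid y\ge0,\ |y|=1\}\ge\sqrt{s-1}-\sqrt{n/2}-t$$
with probability at least $1-e^{-t^2/2}$. We may therefore assume that $\|Gy\|^2\gtrsim n\|y\|^2$ for all $y\ge0$ in $\mathcal L$. The first subproblem satisfies $\|G\hat x\|^2+r\|\hat x\|^2=-\langle b,\hat x\rangle$, so
$$\|e^0\|=\|\hat x\|\lesssim\frac{\sqrt n}{n+r}.$$

The negative part of $P_{\mathcal N}b$ has norm $\gtrsim\sqrt n$ with probability tending to 1. Feasibility in (2.1) then forces $\|M\bar x\|\gtrsim\sqrt n$, and hence $\|\bar x\|\gtrsim n^{-1/2}$.

Every $w\in W$ agrees on $\bar B$ with $-P_{\mathcal M}(M\bar x+b)$. Condition on $M$ and $P_{\mathcal N}b$, which determine $\bar x$ and $\bar B$. For the first-stage coordinates $j$, the vectors $b_j(\cdot)$ are then independent, each normal with unit covariance on a hyperplane of prescribed $p$-mean. Since $\bar B$ contains $\gtrsim n$ such coordinates, $\min_{w\in W}\|w\|\gtrsim\sqrt n$ with probability tending to 1.

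It follows that $d_r(0,0)\gtrsim\sqrt n\,(1/n+1/r)$. Step lengths do not increase, so halving this distance takes $\gtrsim(1/n+1/r)(n+r)$ iterations. □

These are asymptotic statements, and the published data permit only a rough comparison. For $n=400$, $600$ and $1000$, the iteration counts in [2, Table 4] at $r=1$ exceed those at $r=\sqrt n$ by the factors $23.0$, $22.9$ and $38.6$. Counts proportional to $1/r$ would give $20$, $24.5$ and $31.6$. On the other hand, the counts at $r=\sqrt n$ do not yet show growth in $n$. Those tests stop on a residual, are capped at 1000 iterations, and may use distributions outside our model.

Three matters remain open. The constants have not been tracked as the scenario tree grows. Only the upper bound of Theorem 2 has been proved at $\alpha=\alpha_c$ or for trees that are not uniform. For $\alpha\le\frac12$, the lower bounds concern the worst starting point rather than the origin.
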